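# Weights, Invariance and Transferability: A Direct Proof of a Target Risk Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unsupervised Domain Adaptation (UDA) often combines a learned representation with weights on source samples. Bouvier, Very, Chastagnol, Tami and Hudelot bound the resulting target risk by four terms: the weighted source risk, six times an invariance error, twice a transferability error, and a noise term. Their argument goes through the labelling functions of both domains and three auxiliary results. We obtain their bound by expanding one square. The same computation lowers the factor six to one and removes the noise term, and the resulting inequality can be an equality. It also avoids a triangle inequality that the original argument uses and the squared loss does not satisfy. Finally, we correct the companion guarantee on inductive bias by a factor of two, which is optimal.

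**Keywords:** Unsupervised Domain Adaptation · Weights · Invariant Representations · Loss Factorization

## 1 Introduction

A classifier trained on a *source* distribution may perform poorly on a different *target* distribution. Two common remedies are to learn a representation in which the domains look alike [2] and to reweight the source samples [6]. Bouvier et al. [3] analyse the two together. Their main theorem controls the target risk through an *invariance error*, which compares the distributions of representations, and a *transferability error*, which compares how representations are coupled with labels.

The proof in [3], the only one we know, follows a classical route. It moves from the classifier to the source labelling function, then to the target labelling function, and then to the label. Each intermediate quantity has to be converted into the two errors, or kept in the bound. Is this detour needed?

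It is not. On a one-hot label, the squared loss is the sum of a constant, a term free of the label, and a term linear in the label. The invariance error controls the second term and the transferability error controls the third. This splitting of the loss is well known (see Patrini et al. [8]); our observation is that it proves the whole theorem. This paper contains three results:

1. We give a direct proof of the main theorem of [3], with a smaller constant, without the noise term, and under fewer assumptions. The proof is in Appendix A.1 and uses no other result.
2. We show that the improved bound is attained, and we determine what changes when labels are soft rather than one-hot.
3. We show that the inductive bias guarantee of [3] fails as stated, and we prove it with an extra factor of two.

## 2 Preliminaries

We keep the notation of [3]. The pair $(X,Y)$ has law $p_S$ in the source domain and $p_T$ in the target domain. Labels are one-hot, so $Y$ is one of the basis vectors $e_1,\dots,e_C$ of $\mathbb R^C$. A representation $\varphi\in\Phi$ maps $X$ to $Z:=\varphi(X)\in\mathcal Z$, and a classifier $g\in\mathcal G$ maps $\mathcal Z$ to the probability simplex of $\mathbb R^C$. A *weight* is a function $w:\mathcal Z\to\mathbb R^+$ with $\mathbb E_S[w(Z)]=1$. All functions are measurable and $\|\cdot\|$ is the Euclidean norm. For $D\in\{S,T\}$, the risks are

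$$\varepsilon_D(g\varphi):=\mathbb E_D\big[\|g(Z)-Y\|^2\big],\qquad \varepsilon_{w\cdot S}(g\varphi):=\mathbb E_S\big[w(Z)\|g(Z)-Y\|^2\big],$$

and the labelling function is $\mathbf f_D(z):=\mathbb E_D[Y\mid Z=z]$.

**Critics.** Let $\mathcal F$ be a class of functions $\mathcal Z\to[-1,1]$ and $\mathcal F_C$ a class of functions $\mathcal Z\to[-1,1]^C$. The assumptions of [3] are:

- **(A1)** Both classes are convex and closed under negation.
- **(A2)** $\mathcal G\subset\mathcal F_C$, and $\mathbf f\cdot\mathbf f'\in\mathcal F$ whenever $\mathbf f,\mathbf f'\in\mathcal F_C$.
- **(A3)** $\mathbf f_S,\mathbf f_T\in\mathcal F_C$ for every $\varphi\in\Phi$.
- **(A4)** The expectations of the functions in $\mathcal F$ determine a distribution on $\mathcal Z$.

**The two errors.** For a bounded function $U$ of $(Z,Y)$, write

$$\Delta[U]:=\mathbb E_T[U]-\mathbb E_S[w(Z)U].$$

The invariance and transferability errors are

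$$\mathrm{INV}(w,\varphi):=\sup_{f\in\mathcal F}\Delta[f(Z)],\qquad \mathrm{TSF}(w,\varphi):=\sup_{\mathbf f\in\mathcal F_C}\Delta[Y\cdot\mathbf f(Z)].$$

Both are nonnegative, because the classes are closed under negation. The theorem to be proved is [3, Bound 3], whose case $w=1$ is [3, Bound 2].

**Bound 1 (Bouvier et al.).** *Under (A1)–(A4), for every $g\in\mathcal G$, $\varphi\in\Phi$ and weight $w$,*

$$\varepsilon_T(g\varphi)\le\varepsilon_{w\cdot S}(g\varphi)+6\cdot\mathrm{INV}(w,\varphi)+2\cdot\mathrm{TSF}(w,\varphi)+\varepsilon_T(\mathbf f_T\varphi).$$

## 3 Theory

We first state a stronger bound and compare its proof with the original one (3.1). We then examine its tightness (3.2) and the role of one-hot encoding (3.3).

### 3.1 Invariance and Transferability from one identity

**Splitting the loss.** Since $\|Y\|^2=1$,

$$\|g(Z)-Y\|^2=1+\|g(Z)\|^2+2\,Y\cdot(-g(Z)).\tag{1}$$

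The constant has the same mean in both domains. The function $\|g\|^2$ is one of the critics in $\mathrm{INV}$, and $-g$ is one of the critics in $\mathrm{TSF}$. Applying $\Delta$ to (1) therefore gives the following.

**Bound 2.** *Let $\varphi\in\Phi$ and let $w$ be a weight. If $\|g\|^2\in\mathcal F$ and $-g\in\mathcal F_C$, then*

$$\varepsilon_T(g\varphi)\le\varepsilon_{w\cdot S}(g\varphi)+\mathrm{INV}(w,\varphi)+2\cdot\mathrm{TSF}(w,\varphi).$$

*Under (A1) and (A2), this applies to every $g\in\mathcal G$ and implies Bound 1.*

Appendix A.1 gives the proof. It does not use convexity, (A3), (A4) or any property of conditional expectation.

**Comparison with the original argument.** For $w=1$, the proof in [3, Appendix A.1] introduces the discrepancy $d_{\mathcal F_C}(\varphi):=\sup_{\mathbf f,\mathbf f'\in\mathcal F_C}\big|\Delta[\|\mathbf f(Z)-\mathbf f'(Z)\|^2]\big|$. Its first auxiliary result asserts that

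$$\varepsilon_T(g\varphi)\le\varepsilon_S(g\varphi)+d_{\mathcal F_C}(\varphi)+\mathbb E_T\big[\|\mathbf f_S(Z)-\mathbf f_T(Z)\|^2\big]+\varepsilon_T(\mathbf f_T\varphi).\tag{2}$$

Two further propositions bound the middle terms by $4\cdot\mathrm{INV}$ and by $2\cdot\mathrm{INV}+2\cdot\mathrm{TSF}$. Identity (1) replaces all three steps.

It also closes a gap. Inequality (2) is derived by applying the triangle inequality to a squared distance, and (2) can fail under (A1)–(A4), as Appendix A.2 shows. Bound 2 establishes that the theorem is nevertheless true.

### 3.2 Tightness

**Proposition 1.** *There is an instance of (A1)–(A4) in which Bound 2 is an equality and its three right-hand terms are all positive.*

The instance is in Appendix A.3. It follows that none of the three coefficients can be lowered while the other two are kept.

### 3.3 Soft labels

In [3], labels are declared one-hot and $\mathbf f_D$ is a vector of class probabilities, which is the setting above. The formula given there for the label space, however, describes the whole simplex. For completeness we also treat *soft* labels, which may be any point of the simplex. The term $\|Y\|^2$ is then no longer constant, and we cancel it by subtracting the loss of $\mathbf f_T$.

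**Bound 3.** *Allow soft labels. Suppose that $\|g\|^2\in\mathcal F$, $-\|\mathbf f_T\|^2\in\mathcal F$ and $(\mathbf f_T-g)/\kappa\in\mathcal F_C$ for some $\kappa>0$. Then, for every weight $w$,*

$$\varepsilon_T(g\varphi)\le\varepsilon_{w\cdot S}(g\varphi)+2\cdot\mathrm{INV}(w,\varphi)+2\kappa\cdot\mathrm{TSF}(w,\varphi)+\varepsilon_T(\mathbf f_T\varphi).$$

Appendix A.4 gives the proof. Two cases matter:

1. In the example proposed in [3], the critics are all continuous functions with the prescribed ranges, and $g$ and $\mathbf f_T$ are continuous. Then $\kappa=1$ is allowed, so Bound 1 holds for soft labels too.
2. Assumptions (A1)–(A3) always allow $\kappa=2$. Under (A1)–(A4) alone, the resulting coefficient $4$ cannot be lowered (Appendix A.4). In that generality, Bound 1 is therefore false for soft labels, and one-hot encoding is a hypothesis that cannot be dropped.

## 4 Consequences for Inductive Bias

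The transferability error depends on target labels. To remove this dependence, Bouvier et al. replace the labels by the predictions of a classifier $\tilde g\in\mathcal G$:

$$\widehat{\mathrm{TSF}}(w,\varphi,\tilde g):=\sup_{\mathbf f\in\mathcal F_C}\big\{\mathbb E_T[\tilde g(Z)\cdot\mathbf f(Z)]-\mathbb E_S[w(Z)\,Y\cdot\mathbf f(Z)]\big\}.$$

Let $g_S$ and $g_{w\cdot S}$ minimize the source risk and the weighted source risk over $\mathcal G$. For $0<\beta<1$, they call $\tilde g$ *$\beta$-strong* when $\varepsilon_T(\tilde g\varphi)\le\beta\,\varepsilon_T(g_S\varphi)$. With $\rho:=\beta/(1-\beta)$, their guarantee for such a classifier [3, Bound 4] reads

$$\varepsilon_T(\tilde g\varphi)\le\rho\Big(\varepsilon_{w\cdot S}(g_{w\cdot S}\varphi)+6\cdot\mathrm{INV}(w,\varphi)+2\cdot\widehat{\mathrm{TSF}}(w,\varphi,\tilde g)+\varepsilon_T(\mathbf f_T\varphi)\Big).\tag{3}$$

Its derivation uses the same triangle inequality as (2). In this case the statement itself has to change.

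**Proposition 2.** *Inequality (3) can fail under (A1)–(A4), with one-hot labels and $w=1$. It can still fail when $\rho$ is replaced by $K\rho$, for any constant $K<2$.*

Appendix A.5 gives the example. The expansion (1), together with one pointwise inequality, shows that $K=2$ suffices.

**Bound 4.** *Assume (A1) and (A2). Let $g,\tilde g\in\mathcal G$ satisfy $\varepsilon_T(\tilde g\varphi)\le\beta\,\varepsilon_T(g\varphi)$ with $0<\beta<1$. Then, for every weight $w$,*

$$\varepsilon_T(\tilde g\varphi)\le2\rho\Big(\varepsilon_{w\cdot S}(g\varphi)+\mathrm{INV}(w,\varphi)+2\cdot\widehat{\mathrm{TSF}}(w,\varphi,\tilde g)\Big).$$

Appendix A.6 gives the proof. One takes $g=g_S$ or $g=g_{w\cdot S}$, according to which classifier $\tilde g$ improves on. Target labels now enter the right-hand side only through $\beta$.

## 5 Related work

The two errors, the assumptions, Bound 1 and the notion of a $\beta$-strong classifier are due to Bouvier et al. [3]. Their argument belongs to the line of Ben-David et al. [2], Mansour et al. [6] and Zhao et al. [10], where risks are compared through intermediate predictors for losses obeying the triangle inequality. The squared loss obeys only a relaxed version, with a factor of two, of the kind used by Crammer et al. [5].

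Controlling the change of risk directly by a supremum over functions of $(Z,Y)$ is the idea behind the $\mathcal Y$-discrepancy of Mohri and Muñoz Medina [7] and the integral probability metric bounds of Zhang et al. [9]. In that language, our proof bounds the $\mathcal Y$-discrepancy by $\mathrm{INV}+2\cdot\mathrm{TSF}$. The closest result of this type that we know is due to Awasthi et al. [1, Lemma 6]. For the squared loss, they bound the labelled discrepancy using an unlabelled discrepancy and a label term defined through a reference hypothesis. One-hot labels let us do without a reference hypothesis.

Identity (1) is the usual expansion of the Brier score [4]. Patrini et al. [8] study the splitting of a risk into a label-free part and a part linear in the labels, for a family of binary losses that includes the squared loss. We claim no novelty for the identity, only for its use in proving, sharpening and correcting the bounds of [3].

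## 6 Conclusion

The invariance and transferability errors correspond to the two non-constant terms of the squared loss. This proves the main theorem of [3] in one step, with coefficients $1$ and $2$ and no noise term. The same expansion handles soft labels and leads to a valid inductive bias guarantee.

## A Proofs

Section A.1 is the complete proof of the main theorem. The later sections prove the complementary statements. In every example, $C=2$, $\Phi=\{\mathrm{id}\}$ and $w=1$, and we drop $\varphi$ and $w$ from the notation.

### A.1 Proof of Bounds 1 and 2

The map $\Delta$ is linear, and $\Delta[\|Y\|^2]=\Delta[1]=1-\mathbb E_S[w(Z)]=0$. Hence

$$
\begin{aligned}
\varepsilon_T(g\varphi)-\varepsilon_{w\cdot S}(g\varphi)&=\Delta\big[\|g(Z)-Y\|^2\big]\\
&=\Delta\big[\|g(Z)\|^2\big]+2\,\Delta\big[Y\cdot(-g(Z))\big]\\
&\le\mathrm{INV}(w,\varphi)+2\cdot\mathrm{TSF}(w,\varphi),
\end{aligned}
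$$

since $\|g\|^2\in\mathcal F$ and $-g\in\mathcal F_C$. This is Bound 2.

For $g\in\mathcal G$, (A2) gives $g\in\mathcal F_C$ and $\|g\|^2=g\cdot g\in\mathcal F$, and (A1) gives $-g\in\mathcal F_C$. Adding $5\cdot\mathrm{INV}(w,\varphi)+\varepsilon_T(\mathbf f_T\varphi)\ge0$ to the right-hand side yields Bound 1. $\square$

### A.2 A counterexample to inequality (2)

Let $\mathcal Z$ be a single point, $\mathcal F=[-1,1]$, $\mathcal F_C=\{a\in\mathbb R^2:|a_1|+|a_2|\le1\}$ and $\mathcal G=\{g\}$ with $g=e_2$. Whatever the label distributions, (A1)–(A4) hold and $\mathrm{INV}=d_{\mathcal F_C}=0$.

Let $Y=e_1$ in the target, and let $Y$ be uniform on $\{e_1,e_2\}$ in the source. Then $\mathbf f_T=e_1$ and $\mathbf f_S=(\frac12,\frac12)$. Inequality (2) reads $2\le1+0+\frac12+0$, which is false. $\square$

### A.3 Proof of Proposition 1

Let $\mathcal Z=\{1,2\}$, and write a function on $\mathcal Z$ as the pair of its values. In the source, $Z=1$ and $Y$ is uniform on $\{e_1,e_2\}$. In the target, $Z=2$ and $Y=e_2$. With $u=(\frac12,\frac12)$, set $g=(u,e_1)$, $\mathbf f=(u,e_2)$ and

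$$\mathcal G=\{g\},\qquad\mathcal F_C=\mathrm{conv}\{\pm g,\pm\mathbf f\},\qquad\mathcal F=\mathrm{conv}\{\pm(\tfrac12,1),\pm(\tfrac12,0)\}.$$

Assumption (A1) holds by construction. Since $g\cdot g=\mathbf f\cdot\mathbf f=(\frac12,1)$ and $g\cdot\mathbf f=(\frac12,0)$, bilinearity gives (A2). The function $\mathbf f$ is a version of both $\mathbf f_S$ and $\mathbf f_T$, which gives (A3). On two points, one non-constant function determines a distribution, which gives (A4).

Evaluating the suprema on the generators gives $\mathrm{INV}=\mathrm{TSF}=\frac12$. Also $\varepsilon_S(g)=\frac12$ and $\varepsilon_T(g)=2$. Bound 2 is thus the equality $2=\frac12+\frac12+2\cdot\frac12$. $\square$

### A.4 Proof of Bound 3 and optimality of the coefficient 4

For any vector $Y$,

$$\|g(Z)-Y\|^2-\|\mathbf f_T(Z)-Y\|^2=\|g(Z)\|^2-\|\mathbf f_T(Z)\|^2+2\kappa\,Y\cdot\frac{\mathbf f_T(Z)-g(Z)}{\kappa}.$$

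Applying $\Delta$ and using the three hypotheses gives

$$\varepsilon_T(g\varphi)-\varepsilon_{w\cdot S}(g\varphi)-\varepsilon_T(\mathbf f_T\varphi)+\varepsilon_{w\cdot S}(\mathbf f_T\varphi)\le2\cdot\mathrm{INV}(w,\varphi)+2\kappa\cdot\mathrm{TSF}(w,\varphi).$$

Bound 3 follows because $\varepsilon_{w\cdot S}(\mathbf f_T\varphi)\ge0$.

For optimality, take the space, critics and classifier of A.2. Let $Y=e_1$ in the target and $Y=(1-t,t)$ in the source, with $0<t<1$. Then $\mathrm{INV}=\varepsilon_T(\mathbf f_T)=0$ and $\mathrm{TSF}=t$, while

$$\varepsilon_T(g)-\varepsilon_S(g)=2-2(1-t)^2=(4-2t)\cdot\mathrm{TSF}.$$

Letting $t\to0$ excludes every coefficient below $4$. $\square$

### A.5 Proof of Proposition 2

Fix $0<\delta<\frac17$ and put $q=1/(1+2\delta^2)$. Let $\mathcal Z=\{1,2\}$ and $\mathcal G=\{g,\tilde g\}$. The one-hot labels and the classifiers are specified below.

| $z$ | mass in both domains | $\mathbf f_S(z)$ | $\mathbf f_T(z)$ | $g(z)$ | $\tilde g(z)$ |
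|---|---|---|---|---|---|
| $1$ | $q$ | $(\delta,1-\delta)$ | $e_1$ | $e_2$ | $(\delta,1-\delta)$ |
| $2$ | $2\delta^2q$ | $e_1$ | $e_1$ | $e_1$ | $e_2$ |

Take any critic classes satisfying (A1)–(A4), for instance all functions with values in the two sets of A.2. The risks are

$$\varepsilon_S(g)=2q\delta,\quad\varepsilon_S(\tilde g)=2q(\delta+\delta^2),\quad\varepsilon_T(g)=2q,\quad\varepsilon_T(\tilde g)=2q(1-2\delta+3\delta^2).$$

So $g_S=g$, and $\tilde g$ is $\beta$-strong with $\beta=1-2\delta+3\delta^2\in(0,1)$.

We have $\mathrm{INV}=\varepsilon_T(\mathbf f_T)=0$. The functions $\tilde g$ and $\mathbf f_S$ differ only at $z=2$, and critics take values in $[-1,1]^2$, so $\widehat{\mathrm{TSF}}\le4q\delta^2$. The bracket $B$ in (3) therefore satisfies $0<B\le2q\delta(1+4\delta)$, and

$$\frac{\varepsilon_T(\tilde g)}{\rho B}=\frac{2q(1-\beta)}{B}\ge\frac{2-3\delta}{1+4\delta}.$$

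The last quantity exceeds $1$, and it tends to $2$ as $\delta\to0$. $\square$

### A.6 Proof of Bound 4

Put $R:=\mathbb E_T\big[1+\|g(Z)\|^2-2\,\tilde g(Z)\cdot g(Z)\big]$. Subtract the weighted source mean of (1) and use the critics $\|g\|^2$ and $-g$, as in A.1. This gives

$$R\le\varepsilon_{w\cdot S}(g\varphi)+\mathrm{INV}(w,\varphi)+2\cdot\widehat{\mathrm{TSF}}(w,\varphi,\tilde g).\tag{4}$$

Now let $u,v$ be probability vectors and $y=e_c$. Expanding both sides shows that

$$\|u-y\|^2-\|v-y\|^2=2\big(1+\|u\|^2-2\,u\cdot v\big)-\|u-v\|^2-2\big(1+u_c-v_c-u\cdot v\big).$$

The last bracket is nonnegative, because $u\cdot v\le u_c+\sum_{j\ne c}v_j=u_c+1-v_c$. Take $u=g(Z)$, $v=\tilde g(Z)$ and $y=Y$, and average over the target. We obtain

$$(1-\beta)\,\varepsilon_T(g\varphi)\le\varepsilon_T(g\varphi)-\varepsilon_T(\tilde g\varphi)\le2R.$$

Thus $\varepsilon_T(\tilde g\varphi)\le\beta\,\varepsilon_T(g\varphi)\le2\rho R$, and (4) concludes the proof. $\square$
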